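# Working Sets of at Most $n$ Constraints for Nonlinear Optimization under Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $x^*$ be a KKT point with quadratic growth of a program with $n$ variables, $m$ inequality constraints and locally Lipschitz Hessians. It is shown that an SQP iteration built from at most $n$ of the constraints converges locally and Q-quadratically to $x^*$. Linear independence, strict complementarity and second-order sufficiency at a single multiplier are not assumed. The rate constant and the reciprocal of the convergence radius are polynomial in $n$ and a condition number, with no dependence on $m$. The proof rests on a sparse invertibility theorem for indefinite symmetric matrices. A restoration-free algorithm finds such a working set, or stops at a solution, if its iterates are bounded and all stationary points satisfy MFCQ and quadratic growth. In contrast, under MFCQ and the strong second-order condition, keeping $x^*$ a local minimizer takes exactly $\max\{2n-2,\,n(n-1)/2\}$ constraints in the worst case, for $n\ge2$.

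**Keywords** Working set, Degenerate constraints, Quadratic growth, Determinant rule, Convergence, Constrained optimization

**2000 MR Subject Classification** 90C30, 90C55, 65K05, 52A35

## 1 Introduction

We study the problem

$$\min\quad f(x),\tag{1.1a}$$

$$\text{s.t.}\quad g_j(x)\le0,\quad j\in I=\{1,\dots,m\},\tag{1.1b}$$

where $f,g_j:\mathbb R^n\to\mathbb R$ have locally Lipschitz Hessians. Convexity is not assumed, and $m$ may be much larger than $n$.

Sequential quadratic programming (SQP) has to cope with subproblems that are inconsistent and with subproblems that are large. Zhou [21] treated the first difficulty by relaxing the linearized constraints. Gu and Zhu [13] combined his subproblem with a dwindling filter. For the second difficulty they keep only a working set of nearly active constraints, accepted when the Gram determinant of the gradients exceeds a threshold. Such a set has at most $n$ elements. However, their test cannot be passed at a solution with dependent active gradients, and their local analysis assumes linear independence, strict complementarity and second-order sufficiency. How many constraints does a fast method need when these assumptions fail?

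For convex programs, Helly's theorem reduces the computation of the optimal value to a small set of constraints (see [16]). In general, $n$ constraints suffice for the KKT conditions by Carathéodory's theorem. But the discarded constraints may carry the curvature that isolates the solution. Wright [19] obtained superlinear convergence with working sets under the Mangasarian–Fromovitz constraint qualification (MFCQ) and a strong second-order condition at every multiplier. Ding, Feng and Li [9] used extreme points to treat degenerate projections onto polyhedra. The methods of [14–15, 20] need no constraint qualification, but they use all active constraints and start near a multiplier with a second-order property. Anitescu [1–2] assumed only MFCQ and the *quadratic growth* condition

$$\max\{f(x)-f(x^*),\ g_1(x),\dots,g_m(x)\}\ge c\|x-x^*\|^2\quad\text{for all }x\text{ near }x^*,\tag{1.2}$$

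where $x^*$ is feasible and $c>0$. He obtained linear convergence with quadratic programs, and superlinear convergence with possibly nonconvex quadratically constrained subproblems. Under MFCQ, (1.2) is equivalent to quadratic growth of $f$ on the feasible set. It allows the reduced Hessian of the Lagrangian to be indefinite at every multiplier.

In this paper, we answer the question under (1.2). The results are the following.

1. At a KKT point satisfying (1.2), at most $n$ constraints suffice for Q-quadratic convergence. A basis of the active constraints is linearized, and a few others are added to the objective with fixed weights. The constants are polynomial in $n$, $1/c$, the derivative bounds and the conditioning of the basis (Theorem 4.2).
2. The main tool concerns symmetric $p\times p$ matrices of norm at most one with $\max_j|y^{\mathrm T}Q_jy|\ge c\|y\|^2$. Any one of them can be combined with at most $p$ others so that the smallest singular value is at least $(c/(100p))^{20}$ (Theorem 4.1).
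3. The working set can be found from an arbitrary initial point without a restoration phase, if the iterates are bounded and the stationary points satisfy MFCQ and (1.2) (Theorem 4.3).
4. A small working set need not keep $x^*$ a local minimizer. For that purpose the exact worst-case number is $\max\{2n-2,n(n-1)/2\}$ under MFCQ and the strong second-order condition, $n\ge2$ (Theorem 5.1). Under MFCQ and (1.2), no bound exists even for $n=3$ (Example 5.2).

The algorithm is described in Section 2. Sections 3 and 4 treat its global and local convergence. Section 5 contains the lower bounds and the exact number in item 4.

## 2 Description of the Algorithm

All norms are Euclidean or spectral, and $\sigma_{\min}$ denotes the smallest singular value. Put $g_0=f$, $\bar I=I\cup\{0\}$ and

$$\Phi(x)=\max\{0,g_j(x):j\in I\},\qquad b_0(x)=-\Phi(x),\qquad b_j(x)=g_j(x)-\Phi(x)\quad(j\in I).$$

All $b_j$ are nonpositive.

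**Definition 2.1** *A point $x$ is stationary if some $\lambda$ in the unit simplex of $\mathbb R^{\bar I}$ satisfies*

$$\sum_j\lambda_j\nabla g_j(x)=0,\qquad\sum_j\lambda_jb_j(x)=0.\tag{2.1}$$

*MFCQ holds at $x$ if there is $z$ with $\nabla g_j(x)^{\mathrm T}z<0$ for all $j\in I$ such that $g_j(x)=\Phi(x)$.*

A stationary point is a Fritz John point or an infeasible stationary point of $\Phi$. MFCQ forces $\lambda_0>0$, and then $x$ is feasible and is a KKT point.

Far from a solution we use the subproblem of Polak and He [18], restricted to a nonempty set $L\subset\bar I$:

$$\min_{d,z}\ z+\frac{\|d\|^2}{2\alpha}\quad\text{s.t.}\quad b_j(x)+\nabla g_j(x)^{\mathrm T}d\le z,\quad j\in L.\tag{2.2}$$

Like Zhou's subproblem, it is always feasible. It has a unique solution $(d,z)$ and a multiplier $\lambda$ in the unit simplex. With $v$ denoting the optimal value,

$$d=-\alpha\sum_j\lambda_j\nabla g_j(x),\qquad v=\sum_j\lambda_jb_j(x)-\frac\alpha2\Big\|\sum_j\lambda_j\nabla g_j(x)\Big\|^2\le0.\tag{2.3}$$

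By Carathéodory's theorem, we may take $\lambda$ with at most $n+1$ nonzero entries, and we always do so.

Near a solution we use a second subproblem. For $B\subset I$, let $A_B(x)=(\nabla g_j(x),j\in B)$ and $p=n-|B|$. If $A=A_B(x)$ has full column rank, let the columns of $Z=Z(x)$ be an orthonormal basis of $\ker A^{\mathrm T}$. For a $C^2$ function $u$, define

$$\beta(u,x)=(A^{\mathrm T}A)^{-1}A^{\mathrm T}\nabla u(x),\qquad W(u,x)=\nabla^2u(x)-\sum_{j\in B}\beta_j(u,x)\nabla^2g_j(x),$$

and let $Q(u,x)=Z^{\mathrm T}W(u,x)Z$. These expressions are linear in $u$. The SQP step $d$ toward a stationary point of $u$ on $\{g_B=0\}$ is given by

$$W(u,x)d+A\nu=-\nabla u(x),\qquad A^{\mathrm T}d=-g_B(x).\tag{2.4}$$

This system is nonsingular if $p=0$ or $Q(u,x)$ is nonsingular. We take

$$u=t_0f+\sum_{j\in E}t_jg_j,\qquad t_0\ge1,\quad t_j>0,\tag{2.5}$$

and call $B\cup E$ the working set. Fixing the undetermined part of a multiplier is an idea found in [14, 20]. Our task is to make $Q(u,x)$ well conditioned while keeping $|E|\le p$.

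For a real symmetric $p\times p$ matrix $H$ and $\eta>0$, define

$$V_\eta(H)=\det(\mathrm{Id}+\eta^{-2}H^2)^{1/2}=\eta^{-p}|\det(H+\mathrm i\eta\,\mathrm{Id})|\ge1.$$

The following procedure maintains weights $t_j$ and the matrix $H=\sum_jt_jQ_j$. To *raise $j$ with $(\tau,\eta)$* means to add to $t_j$ a number $s$ that maximizes $V_\eta(H+sQ_j)$ on the grid

$$\{l\tau/(2p^2):l=0,1,\dots,2p^2\}.\tag{2.6}$$

The compression of a symmetric matrix to a subspace is the restriction of its quadratic form to that subspace.

**Algorithm 2.1** Given a finite set $J\ni0$, symmetric $p\times p$ matrices $Q_j$ with $\|Q_j\|\le1$ $(j\in J)$, and $0<\omega\le1/(100p)$. Set $t_0=1$ and all other weights to zero.

**Step 1** Let $K$ be spanned by the eigenvectors of $H$ with eigenvalues in $[-\omega^{10},\omega^{10}]$. If the compression of some $Q_j$ to $K$ has two eigenvalues of modulus greater than $\omega^2$, counted with multiplicity, raise $j$ with $(1,\omega^9)$ and repeat Step 1.

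**Step 2** If $K=\{0\}$, return the weights. Otherwise write the compression of each $Q_j$ to $K$ as $\pm w_jw_j^{\mathrm T}+R_j$, with $w_j\in K$ and $\|R_j\|\le\omega^2$. If the $w_j$ do not span $K$, report failure. Otherwise choose a basis $\{w_j:j\in J'\}$ of $K$ in which every $w_j$, $j\in J$, has coordinates of modulus at most $2$.

**Step 3** If $\sigma_{\min}(H)\ge\omega^{20}$, return the weights. Otherwise take a unit vector $y$ with $\|Hy\|\le\omega^{20}$. Find $j\in J'$ with $|y^{\mathrm T}Q_jy|\ge\omega^2$, and report failure if there is none. Raise $j$ with $(\omega^{15},\omega^{20})$ and repeat Step 3.

A basis of maximal volume is admissible in Step 2 by Cramer's rule. An admissible basis can also be computed in a number of passes over $J$ that is polynomial in $p$ (see [3]).

For the complete method, we write

$$\delta_B(x)=\min\{\|\nabla f(x)+A_B(x)\xi\|:0\le\xi_j\le1/\omega\},$$

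where $\omega$ is the current threshold. An empty determinant equals $1$.

**Algorithm 2.2** Given $x_0\in\mathbb R^n$. Set $\alpha=1$, $L=\{0\}$ and $k=0$.

**Step 1** Solve (2.2) at $x_k$ for $d,z,v,\lambda$. If $v=0$, stop.

**Step 2** Put $e_0=f(x_k+d)-f(x_k)$ and $e_j=g_j(x_k+d)$ for $j\in I$. Choose $j\in\bar I$ with the largest $e_j$.

Case 1 If $e_j-\Phi(x_k)\le v$, set $x_{k+1}=x_k+d$, $v_k=v$, $\lambda^k=\lambda$, and go to Step 3.

Case 2 Otherwise, replace $L$ by $\operatorname{supp}\lambda\cup\{j\}$ if $b_j(x_k)+\nabla g_j(x_k)^{\mathrm T}d>z$, and halve $\alpha$ if not. Return to Step 1 (inner loop).

**Step 3** Set $\omega=|v_k|^{1/48}$. If $\omega>1/(100n)$, go to Step 6.

(1) Set $I_k=\{j\in I:g_j(x_k)\ge-\omega\}$ and $B=I_k\cap\operatorname{supp}\lambda^k$.

(2) While some $j\in B$ has $\delta_{B\setminus\{j\}}(x_k)\le\omega$, remove it from $B$.

(3) While some $j\in I_k\setminus B$ can be added to $B$ so that $\det(A_B^{\mathrm T}A_B)\ge\omega$ at $x_k$, add it. If the final $B$ violates this inequality, go to Step 6.

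**Step 4** If $p=0$, set $u=f$. Otherwise let $J=\{0\}\cup(I_k\setminus B)$ and apply Algorithm 2.1 to

$$Q_j=\frac{Q(g_j,x_k)}{\max\{1,\ \|Q(g_l,x_k)\|:l\in J\}},\qquad j\in J.\tag{2.7}$$

If it fails, go to Step 6. Otherwise set $u=\sum_jt_jg_j$.

**Step 5** Set $y_0=x_k$. For $l=0,1,\dots$, compute $d_l$ from (2.4) at $y_l$ and set $y_{l+1}=y_l+d_l$. Go to Step 6 as soon as (2.4) is undefined or singular, or one of the following tests fails:

$$\|d_0\|\le\omega^{23},\qquad\|d_l\|\le\omega^{-22}\|d_{l-1}\|^2\quad(l\ge1),\tag{2.8a}$$

$$\Phi(y_l)+\|g_B(y_l)\|+\delta_B(y_l)\le\|d_l\|/\omega.\tag{2.8b}$$

**Step 6** Set $k\leftarrow k+1$ and return to Step 1.

Every instance of (2.2) involves at most $n+2$ functions. Steps 3–4 inspect the derivatives of the nearly active constraints one at a time. Step 5 evaluates all constraints, but differentiates only those in $B\cup E$.

## 3 Global Convergence

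**Assumption 3.1** (1) The functions $f$ and $g_j$ have locally Lipschitz Hessians on $\mathbb R^n$.

(2) The points $x_k$ lie in a bounded set.

Since $\Phi(x_k)$ is nonincreasing, (2) holds whenever $\Phi$ has bounded sublevel sets. We first analyze Algorithm 2.1, which does not need this assumption.

**Lemma 3.1** *Let $H,Q$ be real symmetric $p\times p$ matrices and let $\tau,\eta>0$. Suppose that $\|Hy\|\le\eta\|y\|$ on a subspace $U$ of dimension $q\ge1$, and let $Q_U$ be the compression of $Q$ to $U$. Then some $s$ in the grid (2.6) satisfies*

$$V_\eta(H+sQ)\ge|\det Q_U|\Big(\frac{\tau}{200p^2\eta}\Big)^qV_\eta(H).$$

**Proof** Write matrices in blocks with respect to $U\oplus U^\perp$. The blocks $H_{11},H_{12},H_{21}$ have norm at most $\eta$. For every real symmetric $S$, we have $\|(S+\mathrm i\eta\,\mathrm{Id})^{-1}\|\le1/\eta$.

Put $D=H_{22}+\mathrm i\eta\,\mathrm{Id}$. The Schur complement $H_{11}+\mathrm i\eta\,\mathrm{Id}-H_{12}D^{-1}H_{21}$ has norm at most $3\eta$. Hence

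$$\eta^pV_\eta(H)\le(3\eta)^q|\det D|.\tag{3.1}$$

Let $G=\operatorname{diag}(0,D)$ and $\chi(s)=\det(G+sQ)$. The matrix $\Delta=H+\mathrm i\eta\,\mathrm{Id}-G$ has rank at most $2q$ and norm at most $3\eta$. For real $s$, the matrix $\mathrm{Id}-(H+sQ+\mathrm i\eta\,\mathrm{Id})^{-1}\Delta$ therefore has at most $2q$ eigenvalues different from $1$, each of modulus at most $4$. Thus

$$|\chi(s)|\le16^q\eta^pV_\eta(H+sQ).\tag{3.2}$$

The polynomial $\chi$ has degree at most $p$. Taking a factor $s$ out of each of the first $q$ columns shows that its coefficient of $s^q$ is $\det Q_U\det D$. Markov's inequality (see [5]) states that

$$\max_{[0,\tau]}|\chi'|\le\frac{2p^2}\tau\max_{[0,\tau]}|\chi|.$$

It extends to complex coefficients by multiplying by a unimodular constant and taking real parts. Applying it $q$ times gives

$$\max_{[0,\tau]}|\chi|\ge\Big(\frac\tau{2p^2}\Big)^q|\det Q_U\det D|.$$

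Every point of $[0,\tau]$ is within $\tau/(4p^2)$ of the grid. By Markov's inequality again, $|\chi|$ attains at least half of its maximum on the grid. Together with (3.1)–(3.2), this gives the factor $\frac12|\det Q_U|(\tau/(96p^2\eta))^q$, which implies the claim. □

**Lemma 3.2** *Algorithm 2.1 terminates. It raises at most $p$ distinct indices, and $\sum_jt_j\le p+2$. The total weight added in Step 3 is at most $\omega^{14}$.*

**Proof** In Step 1, apply Lemma 3.1 to the plane spanned by the two eigenvectors of the compression. Each raising multiplies $V_{\omega^9}(H)$ by at least

$$\omega^4(200p^2\omega^9)^{-2}\ge\omega^{-10}.$$

After $r\le p+1$ raisings, $\|H\|\le p+2$. Each eigenvalue of $H$ then contributes a factor of at most $(p+3)\omega^{-9}\le\omega^{-10}$ to $V_{\omega^9}(H)$. The eigenvalues belonging to $K$ together contribute at most $(1+\omega^2)^{p/2}<2$. Consequently $\omega^{-10r}<2\omega^{-10(p-\dim K)}$, and so

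$$r\le p-\dim K.\tag{3.3}$$

In particular, $r$ never reaches $p+1$.

In Step 3, apply Lemma 3.1 to the line spanned by $y$. Each raising multiplies $V_{\omega^{20}}(H)$ by at least $\omega^{-3}/(200p^2)\ge\omega^{-1}$. After $r'\le21p$ such raisings, the added weight is at most $21p\omega^{15}\le\omega^{14}$, and

$$\omega^{-r'}\le V_{\omega^{20}}(H)\le\big((p+3)\omega^{-20}\big)^p<\omega^{-21p}.$$

Hence $r'$ never reaches $21p$. Step 3 raises only indices in $J'$, and $|J'|=\dim K$. The remaining claims follow from (3.3). □

**Lemma 3.3** *Under Assumption 3.1, $\alpha$ is bounded away from zero and each inner loop is finite.*

**Proof** By (2.3), the iterates and trial points lie in a fixed ball. Let $M'>0$ bound the Hessians there. When $\alpha$ is halved, we have

$$z+\frac{\|d\|^2}{2\alpha}=v<e_j-\Phi(x_k)\le z+\frac{M'}2\|d\|^2,$$

so $\alpha>1/M'$. Thus there are finitely many halvings.

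When $L$ is changed, $(d,z)$ is the unique solution of (2.2) for the index set $\operatorname{supp}\lambda$, and it violates the added constraint. The optimal value therefore increases strictly. No set $L$ can recur while $x_k$ and $\alpha$ are fixed. □

**Theorem 3.1** *Under Assumption 3.1, one of the following occurs.*

(a) *Algorithm 2.2 stops at a stationary point.*

(b) *It remains in Step 5, the sequence $\{y_l\}$ converges Q-quadratically to a KKT point, and $|B|+|E|\le n$.*

(c) *The sequence $\{x_k\}$ is infinite, $v_k\to0$, and all its accumulation points are stationary.*

**Proof** By Lemmas 3.2–3.3, there are three cases.

Case 1 The algorithm stops. Then $v=0$, and (2.3) gives (2.1).

Case 2 Step 5 is never left. From (2.8a) we get $\|d_{l+1}\|\le\omega\|d_l\|$ by induction. Thus $y_l$ converges to a point $y^*$, and $\frac12\|d_l\|\le\|y_l-y^*\|\le2\|d_l\|$. It follows that

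$$\|y_{l+1}-y^*\|\le8\omega^{-22}\|y_l-y^*\|^2.$$

The left side of (2.8b) is continuous and hence vanishes at $y^*$, so $y^*$ is a KKT point. Lemma 3.2 gives $|E|\le n-|B|$.

Case 3 The sequence $\{x_k\}$ is infinite. Step 2 ensures that

$$\Phi(x_{k+1})\le\max\{0,\Phi(x_k)+v_k\},\qquad f(x_{k+1})\le f(x_k)+\Phi(x_k)+v_k.$$

If no iterate is feasible, then $\sum|v_k|\le\Phi(x_0)$. Otherwise the iterates are feasible from some index on, and $f$ then decreases by at least $|v_k|$ at each step. Either way $v_k\to0$. By (2.3) and Lemma 3.3,

$$\sum_j\lambda_j^k|b_j(x_k)|\le|v_k|,\qquad\Big\|\sum_j\lambda^k_j\nabla g_j(x_k)\Big\|=O(|v_k|^{1/2}).\tag{3.4}$$

Passing to the limit along a subsequence gives (2.1). □

## 4 Local Convergence

We begin with the matrix theorem on which the size of the working set depends.

**Theorem 4.1** *Let $Q_j$ $(j\in J)$ be finitely many real symmetric $p\times p$ matrices of norm at most one, with $0\in J$. Suppose that*

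$$\max_{j\in J}|y^{\mathrm T}Q_jy|\ge c\|y\|^2\quad\text{for all }y\in\mathbb R^p,$$

*and let $0<\omega\le c/(100p)$. Then Algorithm 2.1 returns nonnegative weights with $t_0\ge1$ and $\sum_jt_j\le p+2$. At most $p$ weights other than $t_0$ are nonzero, and*

$$\sigma_{\min}\Big(\sum_jt_jQ_j\Big)\ge\omega^{20}.$$

**Proof** By Lemma 3.2, it suffices to exclude failure. Let $H_1$ and $K$ be the matrix and the subspace at the end of Step 1. If $K=\{0\}$, then $\sigma_{\min}(H_1)>\omega^{10}$ and we are done.

Otherwise, every unit vector $\hat y\in K$ satisfies

$$\max_{j\in J}(w_j^{\mathrm T}\hat y)^2\ge c-\omega^2\ge99p\omega.$$

So the $w_j$ span $K$. By the choice of $J'$,

$$\max_{j\in J'}|\hat y^{\mathrm T}Q_j\hat y|\ge\frac{99p\omega}{(2p)^2}-\omega^2\ge2\omega^2.\tag{4.1}$$

Throughout Step 3 we have $\|H-H_1\|\le\omega^{14}$. The vector $y$ chosen there therefore satisfies $\|H_1y\|\le2\omega^{14}$, and its component in $K^\perp$ has norm at most $2\omega^4$. Hence $\|y-\hat y\|\le4\omega^4$ for some unit vector $\hat y\in K$. By (4.1), some $j\in J'$ has

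$$|y^{\mathrm T}Q_jy|\ge2\omega^2-8\omega^4\ge\omega^2.\qquad\square$$

**Remark 4.1** Nonsingularity alone is easy to obtain. If $Hy=0$ and $y^{\mathrm T}Q_jy\ne0$, adding a small multiple of $Q_j$ increases the rank, by an argument going back to Flanders [11]. The resulting estimate of $\sigma_{\min}$, however, decays exponentially in $p$. Sparsification theorems such as [8] give good bounds for positive semidefinite matrices, whereas here a new term can cancel the earlier ones. Step 1 pays for such cancellation by gaining two directions at once. When that is impossible, the compressions are nearly of rank one and a volume argument applies.

**Assumption 4.1** (1) $x^*$ is a KKT point with active set $I^*$, and (1.2) holds with $c\in(0,1]$.

(2) On the unit ball about $x^*$, a number $M\ge1$ bounds $\|\nabla g_j\|$, $\|\nabla^2g_j\|$ and the Lipschitz constant of $\nabla^2g_j$, for every $j\in I^*\cup\{0\}$.

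(3) The set $B\subset I^*$ indexes a basis of $\operatorname{span}\{\nabla g_j(x^*):j\in I^*\}$, and $\sigma_{\min}(A_B(x^*))\ge\sigma$ with $\sigma\in(0,1]$. The last condition is void if $B=\emptyset$.

We put $\kappa=2nM/(c\sigma)$. No constraint qualification is imposed, so equality constraints may be included as pairs of inequalities. The neighborhood in (1.2) may be arbitrarily small.

**Theorem 4.2** *There is an absolute constant $C$ with the following property. Suppose that Assumption 4.1 holds, $0<\omega\le\kappa^{-C}$ and $\|\bar x-x^*\|\le\omega^{22}$. Then Step 4 of Algorithm 2.2, carried out with $\bar x$ and $I^*$ in place of $x_k$ and $I_k$, returns a function $u$ of the form (2.5) with*

$$|B|+|E|\le n.$$

*For every $x$ with $\|x-x^*\|\le\omega^{22}$, the system (2.4) is nonsingular and*

$$\|x+d-x^*\|\le\omega^{-21}\|x-x^*\|^2\le\omega\|x-x^*\|.\tag{4.2}$$

**Proof** In this proof, $O(\cdot)$ hides only a power of $\kappa$ with an absolute exponent, and $C$ is taken large compared with these exponents. Let $J=\{0\}\cup(I^*\setminus B)$ and $\Pi=ZZ^{\mathrm T}=\mathrm{Id}-A(A^{\mathrm T}A)^{-1}A^{\mathrm T}$.

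On the ball $\|x-x^*\|\le1/\kappa$ we have $\sigma_{\min}(A_B(x))\ge\sigma/2$. Hence $\Pi$, $\beta(g_j,\cdot)$ and $W(g_j,\cdot)$, $j\in J$, are bounded by $O(1)$ and are $O(1)$-Lipschitz there.

For $j\in J$, the vector $\nabla g_j(x^*)$ lies in the range of $A_B(x^*)$. For $j=0$ this follows from the KKT conditions. Thus the function $g_j-\beta(g_j,x^*)^{\mathrm T}g_B$ has gradient zero and Hessian $W(g_j,x^*)$ at $x^*$.

Suppose that $p\ge1$, and let $y\in\ker A_B(x^*)^{\mathrm T}$ be a unit vector. The implicit function theorem gives a curve $x(s)=x^*+sy+o(s)$ on which $g_B=0$. Along it,

$$g_j(x(s))-g_j(x^*)=\tfrac12s^2y^{\mathrm T}W(g_j,x^*)y+o(s^2),\qquad j\in J.$$

The inactive constraints are negative for small $s$, so (1.2) yields

$$\max_{j\in J}y^{\mathrm T}W(g_j,x^*)y\ge2c.$$

By the Lipschitz continuity of $\Pi$ and $W$, the corresponding maximum at $\bar x$ is at least $2c-O(\omega^{22})\ge c$ for every unit vector in $\ker A_B(\bar x)^{\mathrm T}$.

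The denominator in (2.7) lies between $1$ and $O(1)$, so Theorem 4.1 applies. It gives $|E|\le p$, $\sum t_j\le n+2$ and $\sigma_{\min}(Q(u,\bar x))\ge\omega^{20}$. Now $\sigma_{\min}(Q(u,x))$ is the $p$-th largest singular value of $\Pi W(u,x)\Pi$, and is therefore $O(1)$-Lipschitz in $x$. Hence

$$\sigma_{\min}(Q(u,x))\ge\tfrac12\omega^{20}\quad\text{for }\|x-x^*\|\le\omega^{22}.\tag{4.3}$$

Thus (2.4) is nonsingular on this ball, as it also is when $p=0$.

Let $e=x-x^*$. Taylor's formula for $g_B$ and for the gradient of $u-\beta(u,x^*)^{\mathrm T}g_B$ gives, with $A$ and $Z$ evaluated at $x$,

$$g_B(x)=A^{\mathrm T}e+O(\|e\|^2),\qquad Z^{\mathrm T}\nabla u(x)=Z^{\mathrm T}W(u,x)e+O(\|e\|^2).$$

Substituting into (2.4), we get

$$A^{\mathrm T}(e+d)=O(\|e\|^2),\qquad Z^{\mathrm T}W(u,x)(e+d)=O(\|e\|^2).$$

The first relation gives $(\mathrm{Id}-\Pi)(e+d)=O(\|e\|^2)$. If $p\ge1$, the second then gives $Q(u,x)Z^{\mathrm T}(e+d)=O(\|e\|^2)$. By (4.3), $\|e+d\|=O(\omega^{-20}\|e\|^2)$, which proves (4.2). □

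**Remark 4.2** The number $\sigma$ can be replaced by an intrinsic one. Suppose that $\max_{j\in I^*}|\nabla g_j(x^*)^{\mathrm T}d|\ge\sigma_*\|d\|$ on the span of the active gradients. In a basis of maximal volume, all active gradients have coordinates of modulus at most one. For that basis, $\sigma_{\min}(A_B(x^*))\ge\sigma_*/\sqrt n$.

The next consequence uses both the count $n$ and the polynomial radius. It is a nonconvex counterpart of the bound of Calafiore and Campi [6] for sampled constraints. Unlike the covering argument in [17], it does not tighten the constraints. The proof is the compression argument of [12].

**Corollary 4.1** *Let $g_1,\dots,g_m$, $m>n$, be independent, identically distributed random elements of $C^2(\mathbb R^n)$. Suppose that they and the fixed function $f$ obey the bound $M$ of Assumption 4.1(2) on the ball of radius $2$ about the origin. Fix $c,\sigma,\zeta\in(0,1]$. With probability at least $1-\zeta$, every $x^*$ in the unit ball that satisfies Assumption 4.1 with these constants violates a new independent constraint with probability at most*

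$$\varepsilon=\frac{C'n\log(m\kappa)+\log(1/\zeta)}{m-n},$$

*where $C'$ is an absolute constant.*

**Proof** Take $\omega=\kappa^{-C}$ and fix an $\omega^{22}$-net of the unit ball with at most $(3\omega^{-22})^n$ points. By Theorem 4.2, every such $x^*$ is the limit of the iteration (2.4) specified by a label. The label consists of $B$, $E$, the weights and a starting point in the net.

There are at most $(2m+1)^n$ pairs $(B,E)$. By (2.6) and the step counts in the proof of Lemma 3.2, each weight has only polynomially many possible values in terms of $n$. Hence there are at most $(m\kappa)^{C'n}$ labels.

For a fixed label, the limit, when it exists, is a measurable function of at most $n$ constraints. The probability that it has violation probability above $\varepsilon$ and still satisfies all the other constraints is at most $e^{-\varepsilon(m-n)}$. A union bound completes the proof. □

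We now show that Algorithm 2.2 finds a suitable working set. The following lemma is a quantitative form of Anitescu's result [1] that the KKT point is isolated.

**Lemma 4.1** *Suppose that Assumption 3.1 holds and case* (c) *of Theorem 3.1 occurs. Let $x_k\to x^*$ along a subsequence, where $x^*$ satisfies MFCQ and (1.2). Then, along this subsequence, $\liminf\lambda_0^k>0$ and $\|x_k-x^*\|=O(|v_k|^{1/2})$.*

**Proof** Every accumulation point $\lambda$ of the corresponding $\lambda^k$ satisfies (2.1) at $x^*$. By MFCQ, $\lambda_0>0$.

Suppose that the second claim is false. Pass to a subsequence on which $r_k=\|x_k-x^*\|>0$, $v_k=o(r_k^2)$, $(x_k-x^*)/r_k\to y$ and $\lambda^k\to\lambda$. Put

$$\Delta_j=g_j(x_k)-g_j(x^*),\qquad h=\tfrac12\sum_j\lambda_j\,y^{\mathrm T}\nabla^2g_j(x^*)y.$$

By (3.4), $b_j(x_k)=o(r_k^2)$ whenever $\lambda_j>0$. Thus $\Phi(x_k)=o(r_k^2)$, and $\Delta_j=o(r_k^2)$ for every $j\in I$ with $\lambda_j>0$. Expanding $\sum\lambda_jg_j$ about $x^*$ gives

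$$\lambda_0\Delta_0=hr_k^2+o(r_k^2).$$

Expanding $\sum\lambda_j^kg_j$ about $x_k$ and using (3.4) gives $\sum\lambda_j^k\Delta_j=-hr_k^2+o(r_k^2)$. Since $\Delta_j\ge b_j(x_k)$ for $j\in I$, it follows that

$$\lambda_0^k\Delta_0\le-hr_k^2+o(r_k^2).$$

Adding the two relations, we obtain $\Delta_0\le o(r_k^2)$. Together with $\Phi(x_k)=o(r_k^2)$, this contradicts (1.2). □

**Theorem 4.3** *Suppose that Assumption 3.1 holds. In case* (c) *of Theorem 3.1, no accumulation point satisfies both MFCQ and (1.2).*

*Consequently, if all stationary points satisfy these two conditions, then Algorithm 2.2 either stops at a KKT point or converges Q-quadratically to one. In the latter case, all but finitely many iterations solve one linear system and differentiate at most $n$ constraints.*

**Proof** Suppose that case (c) occurs with such an accumulation point $x^*$. It is a KKT point. Consider large $k$ in a subsequence converging to $x^*$. Then $\omega\to0$, and Lemma 4.1 gives $\|x_k-x^*\|=O(\omega^{24})$. In particular, $I_k=I^*$.

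For every $S\subset I^*$ and all large $k$, we have

$$\delta_S(x_k)\le\omega\iff-\nabla f(x^*)\in\operatorname{cone}\{\nabla g_j(x^*):j\in S\}.\tag{4.4}$$

Indeed, membership in the cone gives $\delta_S(x_k)=O(\omega^{24})$. Conversely, $\delta_S(x_k)\le\omega$ puts $-\nabla f(x^*)$ within $\omega+O(\omega^{23})$ of this fixed closed cone. Similarly, $\det(A_S^{\mathrm T}A_S)\ge\omega$ holds at $x_k$ if and only if $A_S(x^*)$ has full column rank.

By (3.4), $\lambda_j^k=O(|v_k|)$ for $j\in I\setminus I^*$. The ratios $\lambda_j^k/\lambda_0^k$ are bounded, so (3.4) shows that the set $B$ of Step 3(1) has $\delta_B(x_k)\le\omega$. Step 3(2) reduces it to a minimal set satisfying (4.4), whose gradients at $x^*$ are independent by Carathéodory's theorem. Step 3(3) extends this set to a basis of the active gradients. Thus the final $B$ satisfies Assumption 4.1(3) and supports a KKT multiplier at $x^*$.

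There are finitely many bases, so Theorem 4.2 applies with $\bar x=x_k$ for all large $k$. Step 4 succeeds, and (4.2) gives

$$\tfrac12\|y_l-x^*\|\le\|d_l\|\le2\|y_l-x^*\|,\qquad\|d_{l+1}\|\le8\omega^{-21}\|d_l\|^2.$$

Hence (2.8a) holds. The left side of (2.8b) is $O(\|y_l-x^*\|)$ uniformly in $k$ and $l$, so (2.8b) holds as well. Step 5 is therefore never left, which contradicts case (c). The remaining statements follow from Theorem 3.1. □

## 5 Sharp Bounds on the Number of Constraints

**Example 5.1** For the problem $\min\sum_jx_j$ subject to $-x_j\le0$, $j=1,\dots,n$, the origin is stationary for (2.5) on $\{g_B=0\}$ only if $B\cup E$ contains all $n$ indices. So the number $n$ in Theorem 4.2 cannot be lowered.

Nor can it be replaced by the rank of the active gradients. Write $x=(y,t)\in\mathbb R^{n-1}\times\mathbb R$ and consider

$$\min t\quad\text{s.t.}\quad y_j^2-t\le0,\quad j=1,\dots,n-1.$$

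MFCQ and (1.2) hold at the origin, where all constraint gradients coincide. If constraint $j$ is omitted, the remaining functions do not depend on $y_j$ and cannot locate the solution. Thus $n-1$ constraints are needed, although a set with independent gradients at the solution has only one.

The reduced problem in Theorem 4.2 may have a saddle point at $x^*$. We next determine the cost of keeping a minimizer. Call a KKT multiplier $\lambda$ *strong* if the Hessian of the Lagrangian at $(x^*,\lambda)$ is positive definite on

$$\{d:\nabla g_j(x^*)^{\mathrm T}d=0\text{ whenever }\lambda_j>0\}.$$

This is the strong second-order condition. It makes $x^*$ a strict local minimizer even after all constraints with $\lambda_j=0$ are deleted.

We use two facts from [7]. A finite set positively spans a space if and only if it spans the space and has a linear dependence with all coefficients positive. In dimension $s$, such a set contains a positively spanning subset of at most $2s$ elements.

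**Theorem 5.1** *Let $n\ge2$ and $N(n)=\max\{2n-2,\ n(n-1)/2\}$. If $x^*$ satisfies MFCQ and has a strong multiplier, then it has a strong multiplier with at most $N(n)$ positive entries.*

*Moreover, some problem with a linear objective and $N(n)$ quadratic constraints satisfies these hypotheses at a point that ceases to be a local minimizer when any constraint is deleted.*

**Proof** Let $\lambda$ be strong, and delete the constraints with $\lambda_j=0$. We may assume that some remain. Put $a_j=\nabla g_j(x^*)$ and let $z$ be an MFCQ direction. The KKT equation gives $a_0^{\mathrm T}z>0$. After multiplying the functions by positive constants, we may assume that $a_0^{\mathrm T}z=1$ and $a_j^{\mathrm T}z=-1$ for $j\ge1$.

With $\bar a_j=a_0+a_j\in z^\perp$, the KKT equation becomes

$$\sum_j\lambda_j=1,\qquad\sum_j\lambda_j\bar a_j=0.$$

Let $X=\operatorname{span}\{\bar a_j\}$ and $s=\dim X$. The constraint gradients span $X\oplus\mathbb Ra_0$, whose orthogonal complement $T$ has dimension $p=n-1-s$. Let $P_j$ be the compression of $\nabla^2f(x^*)+\nabla^2g_j(x^*)$ to $T$, so that $\sum\lambda_jP_j\succ0$. A nonzero vector $\mu\ge0$ is a positive multiple of a strong multiplier provided that

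$$\sum_j\mu_j\bar a_j=0,\qquad\sum_j\mu_jP_j\succ0,\qquad\operatorname{span}\{\bar a_j:\mu_j>0\}=X.\tag{5.1}$$

The middle condition is void if $p=0$.

By Carathéodory's theorem for cones, there is $\mu'\ge0$ with

$$\sum_j\mu_j'(\bar a_j,P_j)=\sum_j\lambda_j(\bar a_j,P_j),$$

such that the pairs indexed by $S'=\operatorname{supp}\mu'$ are linearly independent. If $p=0$, then $\mu'=0$. Let $X'=\operatorname{span}\{\bar a_j:j\in S'\}$ and $s'=\dim X'$. Linear independence gives $|S'|\le s'+p(p+1)/2$.

The images of the $\bar a_j$ positively span $X/X'$. Choose a positively spanning subset indexed by $S''$, with $|S''|\le2(s-s')$. There are a vector $\mu''$, positive exactly on $S''$ and zero elsewhere, and a vector $\xi$ supported on $S'$, such that $\sum\mu''_j\bar a_j=\sum\xi_j\bar a_j$.

For small $\epsilon>0$, the vector $\mu=\mu'+\epsilon(\mu''-\xi)$ is nonnegative and satisfies (5.1). It is nonzero because $p+s=n-1\ge1$. Its support has at most

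$$2(n-1-p)+\frac{p(p+1)}2$$

elements. This expression is convex in $p\in[0,n-1]$, and its values at the endpoints are $2n-2$ and $n(n-1)/2$. This proves the upper bound.

For sharpness, let $x=(y,t)$, $f=t$ and $x^*=0$. In both cases below, the $t$-direction verifies MFCQ.

Case 1 Take the $2n-2$ constraints $\pm y_j-\|y\|^2-t\le0$. The uniform multiplier is strong because the gradients span $\mathbb R^n$. Suppose that the constraint containing $\pm y_j$ is deleted. For every $r>0$, the point with $y_j=\pm r$, $t=-r^2$ and all other coordinates zero is then feasible, and it has $f<0$.

Case 2 Let $D=n(n-1)/2$. Choose unit vectors $w_1,\dots,w_D\in\mathbb R^{n-1}$ such that the $w_lw_l^{\mathrm T}$ form a basis of the symmetric matrices. The coordinate vectors and their normalized pairwise sums will do. Define symmetric matrices $P_j$ by

$$w_j^{\mathrm T}P_jw_j=D,\qquad w_l^{\mathrm T}P_jw_l=-1\quad(l\ne j).$$

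Then $\sum_jP_j=\mathrm{Id}$, since both quadratic forms equal $1$ at every $w_l$. Take the constraints $y^{\mathrm T}P_jy-t\le0$, for which the uniform multiplier is strong. If constraint $l$ is deleted, then $(rw_l,-r^2)$ is feasible and has $f<0$ for every $r>0$. □

**Example 5.2** The strong condition cannot be replaced by ordinary second-order sufficiency. Let $m\ge5$ and $\cos(2\pi/m)<r<\cos(\pi/m)$, and consider

$$\min\ t^2-\|y\|^2\quad\text{s.t.}\quad y_1\cos\frac{2\pi j}m+y_2\sin\frac{2\pi j}m\le rt,\quad j=1,\dots,m,$$

in $\mathbb R^3$. The feasible set is the cone over a polygon of circumradius $r/\cos(\pi/m)<1$. Hence the origin satisfies MFCQ and second-order sufficiency with the unique multiplier $0$, and therefore also (1.2). Deleting any constraint creates a vertex at distance $r/\cos(2\pi/m)>1$ from the center, and so a feasible ray on which $f<0$. All $m$ constraints are needed to keep the origin a local minimizer.

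**Example 5.3** The number can be exponential in $n$ even when $c$, $\sigma$ and $M$ are absolute constants. Choose finitely many unit vectors $w_j\in\mathbb R^{n-1}$ with $\max_j(w_j^{\mathrm T}y)^2\ge\frac34\|y\|^2$ for all $y$, and consider

$$\min t\quad\text{s.t.}\quad(w_j^{\mathrm T}y)^2-\tfrac12\|y\|^2-t\le0.$$

At $x^*=0$, the left side of (1.2) is at least $\max\{|t|,\|y\|^2/8\}$. Thus MFCQ and Assumption 4.1 hold with $c=1/16$, $\sigma=1$ and $M=2$.

If a subfamily keeps the origin a local minimizer, its sets $\{y:|w_j^{\mathrm T}y|\ge1/\sqrt2\}$ must cover the unit sphere. Otherwise an uncovered direction gives feasible points with $t<0$ arbitrarily near the origin. Each of these sets has normalized measure at most $2e^{-(n-1)/4}$ (see [4, Lemma 2.2]). So at least $\frac12e^{(n-1)/4}$ constraints are needed.

## 6 Conclusion

At a KKT point with quadratic growth, locating the solution and preserving its minimality require very different numbers of constraints. At most $n$ constraints locate it at a quadratic rate, with polynomial constants that do not depend on $m$. To achieve this, the working set must be allowed to have dependent gradients, and the determinant test on the gradients is supplemented by one on the reduced Hessians. Preserving minimality can require $n(n-1)/2$ constraints under the strong second-order condition, and arbitrarily many without it.

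The exponents in the thresholds were chosen to simplify the proofs, and no numerical efficiency is claimed. The number of iterations before the final run of Step 5 is finite under the hypotheses of Theorem 4.3, but is not estimated here. As with other identification rules (see [10]), it depends on the slack of the inactive constraints. The best exponents in Theorem 4.1 remain to be determined.

## References

[1] Anitescu, M., Degenerate nonlinear programming with a quadratic growth condition, *SIAM J. Optim.*, **10**, 2000, 1116–1135.

[2] Anitescu, M., A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming, *SIAM J. Optim.*, **12**, 2002, 949–978.

[3] Awerbuch, B. and Kleinberg, R., Online linear optimization and adaptive routing, *J. Comput. System Sci.*, **74**, 2008, 97–114.

[4] Ball, K., An elementary introduction to modern convex geometry, Flavors of Geometry, Cambridge University Press, Cambridge, 1997, 1–58.

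[5] Borwein, P. and Erdélyi, T., Polynomials and Polynomial Inequalities, Springer-Verlag, New York, 1995.

[6] Calafiore, G. C. and Campi, M. C., The scenario approach to robust control design, *IEEE Trans. Automat. Control*, **51**, 2006, 742–753.

[7] Davis, C., Theory of positive linear dependence, *Amer. J. Math.*, **76**, 1954, 733–746.

[8] de Carli Silva, M. K., Harvey, N. J. A. and Sato, C. M., Sparse sums of positive semidefinite matrices, *ACM Trans. Algorithms*, **12**, 2016, Article 9.

[9] Ding, C., Feng, F. and Li, X., Semismooth Newton methods for degenerate polyhedral projection, arXiv:2607.12551, 2026.

[10] Facchinei, F., Fischer, A. and Kanzow, C., On the accurate identification of active constraints, *SIAM J. Optim.*, **9**, 1998, 14–32.

[11] Flanders, H., On spaces of linear transformations with bounded rank, *J. London Math. Soc.*, **37**, 1962, 10–16.

[12] Floyd, S. and Warmuth, M., Sample compression, learnability, and the Vapnik–Chervonenkis dimension, *Machine Learning*, **21**, 1995, 269–304.

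[13] Gu, C. and Zhu, D., A dwindling filter algorithm with a modified subproblem for nonlinear inequality constrained optimization, *Chin. Ann. Math.*, **35B**, 2014, 209–224.

[14] Izmailov, A. F. and Solodov, M. V., Newton-type methods for optimization problems without constraint qualifications, *SIAM J. Optim.*, **15**, 2004, 210–228.

[15] Izmailov, A. F. and Solodov, M. V., Stabilized SQP revisited, *Math. Program.*, **133**, 2012, 93–120.

[16] Levin, V. L., Application of E. Helly's theorem to convex programming, problems of best approximation and related questions, *Math. USSR-Sb.*, **8**, 1969, 235–247.

[17] Luedtke, J. and Ahmed, S., A sample approximation approach for optimization with probabilistic constraints, *SIAM J. Optim.*, **19**, 2008, 674–699.

[18] Polak, E. and He, L., Unified steerable phase I–phase II method of feasible directions for semi-infinite optimization, *J. Optim. Theory Appl.*, **69**, 1991, 83–107.

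[19] Wright, S. J., Modifying SQP for degenerate problems, *SIAM J. Optim.*, **13**, 2002, 470–497.

[20] Wright, S. J., An algorithm for degenerate nonlinear programming with rapid local convergence, *SIAM J. Optim.*, **15**, 2005, 673–696.

[21] Zhou, G. L., A modified SQP method and its global convergence, *J. Global Optim.*, **11**, 1997, 193–205.
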